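# Adaptive Output Feedback with Closed-loop Reference Models Beyond Positive Realness: The Exact Threshold for SISO Set-point Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note asks how much observer gain is needed by the adaptive controller of Gibson, Qu, Annaswamy and Lavretsky. The plants are square, minimum phase and of relative degree one, with high-frequency gain known up to a symmetric positive definite factor. The reference model is stable and controllable from the output error. For constant commands, one inequality on the second Markov parameter gives global boundedness and asymptotic tracking. The plant order may be unknown, no matching condition is needed, and the error model may be unstable. For single-input plants an explicit adaptation gain works up to a threshold that no adaptation gain can exceed. For matched single-input plants with the pole-zero cancelling observer, the condition is exactly that the observer bandwidth exceed the trace of the plant matrix.

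## I. Introduction

Since the 1960s, global stability of gradient adaptive laws has usually been derived from a *Strictly Positive Real* (SPR) error model. This includes the designs in which a closed-loop reference model acts as an observer and supplies the regressor [1], [2]. In [1], asymptotic tracking is proved under a matching condition, provided the observer gain exceeds a level that is quadratic in a bound on the uncertainty. Later work treats other ways of selecting the gain, flexible aircraft and higher relative degree [3]–[5]. These results are sufficient conditions, and they rest on structured uncertainty and on an exactly or asymptotically SPR error model. Here we keep the controller of [1] and ask at what gain it actually stops working.

The answer is simplest for the *Single Input Single Output* (SISO) design of [1]. Let $A_p$ and $A_m$ be the plant and reference model matrices, and let $-\ell$ be the observer pole that does not cancel a zero. Under a controllability assumption, all bounded continuous commands are tracked if and only if $\ell>\operatorname{Tr}A_p-\operatorname{Tr}A_m$, which is the SPR condition. With an adaptation gain computed from the reference model alone, all constant commands are tracked if and only if
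$$\ell>\operatorname{Tr}A_p .$$
This is also the condition under which a designer who knew the plant could stabilize it with some fixed feedback gain. Strictly between the two thresholds the matching parameter makes the loop unstable, and yet the adaptive controller succeeds from every initial condition.

For constant commands the matching condition can be removed as well. For *Multi Input Multi Output* (MIMO) plants of unknown order, we show that every adaptation gain has an explicit positive margin beyond the SPR limit. For SISO plants we find the best possible margin.

There are two nearby lines of work. The first relaxes the SPR condition by averaging, by conditions on the signals, or by adding proportional adaptation [6], [7]. Our results are global and use the pure gradient law. The second is adaptive high-gain control [8]–[10], which stabilizes minimum phase plants of unknown order with no bound on the second Markov parameter. It does so by feeding $y$ directly into $u$, a path that the controller of [1] does not have. Our contribution is therefore the stability region of this controller, and not the existence of some stabilizer. Closest in mechanism are [11] and [12], where a gain that is increased by design stabilizes damped plants of relative degree two. In our setting a whole matrix of gains is adapted, and none of them need be monotone.

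Section II gives the problem and the assumptions. Section III proves the MIMO result and the SISO threshold. Section IV treats the matched plants of [1] and time-varying commands. Section V works out an example, and Section VI concludes.

*Notation.* The Euclidean and induced norms are written $\|\cdot\|$, and $\operatorname{Tr}$ is the trace. The letter $c$ denotes positive constants that may change from line to line. They may depend on the solution but not on time. We write $f=O(g)$ when $\|f\|\le cg$. The standard results that we use are stated in the Appendix.

## II. Control Problem

Consider the plant
$$\dot x_p=A_px_p+B_p\Lambda u,\qquad y=C_p^Tx_p \tag{1}$$
with $x_p\in\mathbb R^{n_p}$ and $u,y\in\mathbb R^m$, and the closed-loop reference model
$$\dot x_m=A_mx_m+Br-Le,\qquad e=y-C^Tx_m \tag{2}$$
with $x_m\in\mathbb R^n$ and $r\in\mathbb R^m$. The orders $n$ and $n_p$ are unrelated. Three assumptions are in force throughout.

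**Assumption 1.** The matrix $M\triangleq C_p^TB_p$ is known and nonsingular. The unknown matrix $\Lambda$ is symmetric positive definite.

**Assumption 2.** The plant is minimum phase: $\begin{bmatrix}sI-A_p&B_p\\ C_p^T&0\end{bmatrix}$ is nonsingular for $\operatorname{Re}s\ge0$.

**Assumption 3.** The matrix $A_m$ is Hurwitz, $L$ has rank $m$, and $\{A_m,L\}$ is controllable.

For $m=1$, Assumption 1 amounts to relative degree one and a known sign of the high-frequency gain. Assumption 3 concerns only the designer's choices. We do not require $A_m+LC^T$ to be Hurwitz.

The controller is
$$u=\Phi^T\omega,\qquad \dot\Phi=-\Gamma\omega e^TM,\qquad \Phi=\begin{bmatrix}\Theta\\K\end{bmatrix},\quad \omega=\begin{bmatrix}x_m\\r\end{bmatrix}, \tag{3}$$
where $\Gamma=\Gamma^T>0$ has leading $n\times n$ block $\Gamma_\theta$. For diagonal $\Gamma$ this is the controller of [1].

We say that the controller *tracks* $r$ if, from every initial condition of $(x_p,x_m,\Phi)$, the solution is bounded on $[0,\infty)$ and $e(t)\to0$. Since $A_m$ is Hurwitz, $y$ then also approaches the output of the open-loop reference model, which is (2) with $L=0$.

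Our conditions are stated in terms of
$$N\triangleq C_p^TA_pB_pM^{-1}+C^TL,\qquad \mu\triangleq\tfrac12\lambda_{\max}(N+N^T). \tag{4}$$
For $m=1$, the first term of $N$ is the sum of the plant poles minus the sum of the plant zeros. An SPR error model requires $\mu<0$ (Remark 1). The problem is to find how large $\mu$ may be.

## III. Stability Analysis

### A. The Error Equations and a Monotone Quantity

In this section $r$ is constant. Define
$$T=\begin{bmatrix}I&A_m^{-1}B\end{bmatrix},\quad J=\begin{bmatrix}I\\0\end{bmatrix},\quad x=T\omega,\quad S=M\Lambda M^T>0.$$
Thus $x$ is the deviation of $x_m$ from its open-loop steady state, $TJ=I$, and $\omega-Jx$ is constant.

**Lemma 1.** *An invertible affine change of variables takes (1)–(3) to*
$$\begin{aligned}\dot x&=A_mx-Le, &\qquad \dot e&=Ne+h+S\Psi^T\omega,\\ \dot z&=Fz+Gx, & \dot\Psi&=-\Gamma\omega e^T,\end{aligned} \tag{5}$$
*where $F$ is Hurwitz and $h=H_1x+H_2z$ for constant matrices $H_1,H_2$.*

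*Proof.* Write $x_p=B_pM^{-1}y+\eta$ with $\eta\in\ker C_p^T$. With $\Delta=C_p^TA_pB_pM^{-1}$ the plant becomes
$$\dot y=\Delta y+H_2\eta+M\Lambda u,\qquad \dot\eta=F\eta+G_0y. \tag{6}$$
The eigenvalues of $F$ are the plant zeros, so $F$ is Hurwitz. Put $y^o=-C^TA_m^{-1}Br$ and $\eta^o=-F^{-1}G_0y^o$. Both are linear in $r$, so there is a $K^o$ with $M\Lambda K^{oT}r=-\Delta y^o-H_2\eta^o$. Let $L^\#$ be a left inverse of $L$, and set
$$z=\eta-\eta^o+G_0L^\#x,\qquad \Psi=\begin{bmatrix}\Theta\\K-K^o\end{bmatrix}M^{-1}.$$
Since $y-y^o=e+C^Tx$, the terms $G_0e$ and $-G_0L^\#Le$ cancel in $\dot z$. The equation for $e$ follows from $\dot e=\dot y-C^T\dot x$ and $M\Lambda(u-K^{oT}r)=S\Psi^T\omega$. ∎

When $r=0$, the gain $K$ does not affect the other variables, and it is bounded whenever $\Theta$ is. It may then be deleted, and (5) holds with $\omega=x$, $T=J=I$ and $\Gamma=\Gamma_\theta$.

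**Remark 1.** Choose any constant parameter as the target, and regard the parameter error term as an input to the equation for $e$. The transfer matrix from this input to $e$ is $I/s+N/s^2+\cdots$. Suppose a realization $\{\mathcal A,\mathcal B,\mathcal C^T\}$ satisfies the Kalman-Yakubovich-Popov conditions $\mathcal A^T\mathcal P+\mathcal P\mathcal A<0$ and $\mathcal P\mathcal B=\mathcal C$. Multiplying the first by $\mathcal B^T$ and $\mathcal B$ gives $N+N^T<0$. Hence for $\mu\ge0$ no target parameter gives an SPR error model.

For a symmetric matrix $Q$, define
$$\begin{gathered}R=\big(1+\|e\|^2+\operatorname{Tr}(S\Psi^T\Gamma^{-1}\Psi)\big)^{1/2},\qquad \zeta=\big(\|x\|^2+\|z\|^2\big)^{1/2},\\ w_Q=\operatorname{Tr}(L^TQT\Gamma^{-1}\Psi)-\tfrac12x^TQx .\end{gathered}$$

**Lemma 2.** *Along (5),*
$$R\dot R=e^T(Ne+h),\qquad \dot w_Q=-x^TQA_mx. \tag{7}$$
*Moreover, there is a $c_0$, independent of the solution, such that*
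$$\zeta(t)^2+\int_0^t\zeta^2\le c_0\big(\zeta(0)^2+R(0)+R(t)\big). \tag{8}$$

*Proof.* In $R\dot R$ the terms $e^TS\Psi^T\omega$ and $-\operatorname{Tr}(S\Psi^T\omega e^T)$ cancel. Since $T\omega=x$,
$$\dot w_Q=-e^TL^TQx-x^TQ(A_mx-Le)=-x^TQA_mx.$$
Now take $Q>0$ with $A_m^TQ+QA_m=-2I$. Integration gives
$$\tfrac12x(t)^TQx(t)+\int_0^t\|x\|^2=\operatorname{Tr}\big(L^TQT\Gamma^{-1}\Psi(t)\big)-w_Q(0).$$
The right side is at most a fixed multiple of $\zeta(0)^2+R(0)+R(t)$. Since $F$ is Hurwitz, $\|z(t)\|^2+\int_0^t\|z\|^2$ is at most a fixed multiple of $\|z(0)\|^2+\int_0^t\|x\|^2$. ∎

The second identity in (7) does not involve the plant. It holds because the same signal $e$ drives both the regressor and the parameters. We will apply it with one more choice of $Q$. Let $W>0$ solve $A_mW+WA_m^T+LL^T=0$, and from now on set
$$a=\tfrac12\lambda_{\min}(L^TW^{-1}L),\qquad P=\frac{W^{-1}}{2a},\qquad L^\#=(L^TPL)^{-1}L^TP. \tag{9}$$

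**Corollary 1.** *Along (5), $\dot w_P\ge a\|L^\#x\|^2$. If $m=1$, then $a=-\operatorname{Tr}A_m$ and $L^TPL=1$.*

*Proof.* The equation for $W$ gives $A_m^TP+PA_m=-2aPLL^TP$, so $\dot w_P=a\|L^TPx\|^2$. Also $\lambda_{\min}(L^TPL)=1$, so $\|L^TPx\|\ge\|L^\#x\|$. For $m=1$, multiply the equation for $W$ by $W^{-1}$ and take the trace. ∎

### B. Stability in the MIMO Case

Let $Z=T^TPL$ and $\gamma=\|L^T\Gamma_\theta L\|$. Define $\kappa>0$ and $\epsilon$ by
$$\kappa^2=\gamma\|S\|\operatorname{Tr}(S^{-1}Z^T\Gamma^{-1}Z),\qquad \epsilon=\max_{v\ne0}\frac{v^T\Gamma_\theta(I-LL^\#)v}{\gamma\,v^TPv}.$$
Taking $v$ in the range of $L$ shows that $\epsilon\ge0$. Set
$$\tau=\max\{1,2\epsilon\kappa\},\qquad \mu^*=\frac{4\tau}{(1+\tau)^2}\,\frac a\kappa>0. \tag{10}$$
The number $\mu^*$ does not change when $\Gamma$ is multiplied by a positive scalar. It depends on the plant only through $S/\|S\|$.

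**Theorem 1.** *Under Assumptions 1–3, for any $\Gamma=\Gamma^T>0$, the controller (2), (3) tracks every constant command if $\mu<\mu^*$.*

*Proof.* For $\lambda>0$, each of the substitutions
$$(S,\Psi,\Gamma)\to(S/\lambda,\lambda\Psi,\lambda\Gamma),\qquad (x,z,e,\omega,\Gamma)\to(\lambda x,\lambda z,\lambda e,\lambda\omega,\Gamma/\lambda^2)$$
preserves (5), $\kappa$ and $\epsilon$. We may therefore assume $\|S\|=\gamma=1$. Choose $\vartheta\in[\frac12,1)$ so close to 1 that
$$\beta\triangleq\frac\vartheta\tau\qquad\text{satisfies}\qquad \nu\triangleq\frac{4\beta}{(1+\beta)^2}\frac a\kappa>\mu. \tag{11}$$
Fix a solution on its maximal interval of existence. By (8) and $R\ge1$,
$$\Sigma\triangleq1+\int_0^t\zeta^2\le cR,\qquad \zeta+\|\omega\|\le c\sqrt R. \tag{12}$$
All remainders below are bounded by multiples of
$$\mathcal E=\frac{\|e\|^2}{R^{3/2}}+\frac{\|e\|\zeta+\zeta^2}{R}.$$
In particular, (7) gives $\dot R/\sqrt R=O(\mathcal E)$.

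*Step 1: an energy.* Put $\xi=-L^\#x$, $E=R-w_P/\kappa$ and $D=R-\vartheta E$. The Cauchy-Schwarz inequality gives $|\operatorname{Tr}(Z^T\Gamma^{-1}\Psi)|\le\kappa R$, and $w_P$ is nondecreasing. Hence
$$\frac{x^TPx}{2\kappa}\le E\le R+c. \tag{13}$$
It follows that there is an $R_0>R(0)$ such that $\frac12(1-\vartheta)R\le D\le R$ whenever $R\ge R_0$. At such times, (7) and Corollary 1 give
$$R^\vartheta\frac{d}{dt}\big(R^{-\vartheta}E\big)=\frac{D\dot R}{R}-\frac{\dot w_P}{\kappa}\le\mu\frac{D\|e\|^2}{R^2}-\frac a\kappa\|\xi\|^2+c\mathcal E. \tag{14}$$

*Step 2: a cross term.* We next construct a function that exchanges the two leading terms of (14). Let
$$\bar\omega=\omega+JL\xi,\qquad q=S\Psi^T\bar\omega,\qquad k=S\Psi^TJL.$$
By (5), $\dot\xi=e+O(\zeta)$. The terms in $e$ therefore cancel in the derivative of $\bar\omega$, which is $O(\zeta)$. Consequently
$$\dot q=-(\omega^T\Gamma\bar\omega)Se+O(R\zeta),\qquad q=\dot e+k\xi-(Ne+h). \tag{15}$$
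The normalization gives
$$\|k\|\le\|S^{1/2}\|\,\|S^{1/2}\Psi^T\Gamma^{-1/2}\|\,\|\Gamma^{1/2}JL\|\le R. \tag{16}$$
Since $\omega-Jx$ is constant, the definition of $\epsilon$ and (13) give
$$\omega^T\Gamma\bar\omega=x^T\Gamma_\theta(I-LL^\#)x+O(\sqrt R)\le\tau E+c\sqrt R. \tag{17}$$

Define
$$g=\frac{e^T\xi}{R}+\beta\frac{e^Tq}{R^2}.$$
By (12) and $\|e\|\le R$, both terms of $g$ are $O(\sqrt R)$. In the next formula, the terms that come from differentiating powers of $R$ are thus $O(|\dot R|/\sqrt R)=O(\mathcal E)$. With $p=\dot e/R$ we obtain
$$R^\vartheta\frac d{dt}\big(R^{-\vartheta}g\big)=\frac{\|e\|^2}{R}-\beta\frac{(e^TSe)(\omega^T\Gamma\bar\omega)}{R^2}+p^T\Big(\xi+\frac{\beta q}{R}\Big)+O(\mathcal E).$$

We have $0\le e^TSe\le\|e\|^2$, $E\ge0$ and $\beta\tau=\vartheta$. By (17), the first two terms add up to at least $D\|e\|^2/R^2-c\mathcal E$. By (15), the third term equals $\beta\|p\|^2+p^Td$, where
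$$d=\Big(I+\frac{\beta k}{R}\Big)\xi-\frac{\beta(Ne+h)}{R}.$$
It is therefore at least $-\|d\|^2/(4\beta)$. By (16), $\|d\|\le(1+\beta)\|\xi\|+c(\|e\|+\zeta)/R$, so $\|d\|^2\le(1+\beta)^2\|\xi\|^2+c\mathcal E$. Altogether,
$$R^\vartheta\frac d{dt}\big(R^{-\vartheta}g\big)\ge\frac{D\|e\|^2}{R^2}-\frac{(1+\beta)^2}{4\beta}\|\xi\|^2-c\mathcal E. \tag{18}$$

*Step 3: boundedness.* Consider
$$U=R^{-\vartheta}(E-\nu g).$$
Since $\vartheta\ge\frac12$ and $g=O(\sqrt R)$, (13) gives $-c\le U\le cR^{1-\vartheta}$. Subtract $\nu$ times (18) from (14). The terms in $\|\xi\|^2$ cancel by (11), and for $R\ge R_0$,
$$R^\vartheta\dot U\le-(\nu-\mu)\frac{D\|e\|^2}{R^2}+c\mathcal E\le-3\delta\frac{\|e\|^2}{R}+c\mathcal E,$$
where $\delta=(\nu-\mu)(1-\vartheta)/6>0$. Enlarge $R_0$ so that $c/\sqrt{R_0}\le\delta$, and apply Young's inequality to $\|e\|\zeta$. Then for $R\ge R_0$,
$$\dot U\le R^{-1-\vartheta}\big(-\delta\|e\|^2+c\zeta^2\big).$$
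By (7), $\frac d{dt}R^{1-\vartheta}\le cR^{-1-\vartheta}(\|e\|^2+\zeta^2)$. So for a sufficiently small $\delta_1>0$, using (12),
$$\frac d{dt}\big(U+\delta_1R^{1-\vartheta}\big)\le c\,\zeta^2R^{-1-\vartheta}\le c\,\dot\Sigma\,\Sigma^{-1-\vartheta}\qquad\text{when }R\ge R_0. \tag{19}$$
The integral of the right side over any interval is at most $c/\vartheta$. If $R(t)>R_0$, integrate (19) from the last earlier time at which $R=R_0$. The bounds on $U$ give $\delta_1R(t)^{1-\vartheta}\le c$. Thus $R$ is bounded. By (12) the whole solution is bounded, so it exists for all time, and $\zeta\in\mathcal L_2$.

*Step 4: convergence.* All derivatives in (5) are bounded, so $x\to0$ by Barbalat's Lemma. Since $\ddot x$ is bounded, $\dot x\to0$ as well. Hence $Le=A_mx-\dot x\to0$, and so $e\to0$. ∎

**Remark 2.** For the gain $L=L_s-\rho BM^T$ of [1], where $C^TB=M$, we have $N=\Delta+C^TL_s-\rho MM^T$. Subject to Assumption 3, the $\rho$ needed for constant commands thus grows at most linearly with $\|\Delta\|$. The rest of $A_p$ is restricted only by Assumption 2.

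**Remark 3.** For $n=n_p=1$ and $r=0$, the dominant part of (5) at large amplitude is $\dot x=e$, $\dot e=\Psi x$, $\dot\Psi=-xe$, after scaling. This is the large Rayleigh number limit of the Lorenz equations, and $R$ and $w_P$ correspond to its two classical first integrals [13]. In that case $E$ is essentially the energy of a pendulum.

### C. The Exact Threshold in the SISO Case

For $m=1$ and any $\gamma_k>0$, define
$$\Gamma^\star=T^T(P+PLL^TP)T+\gamma_k\operatorname{diag}(0,\dots,0,1)>0. \tag{20}$$
This matrix uses no information about the plant.

**Theorem 2.** *Let $m=1$ and let Assumptions 1–3 hold.*

1. *If $\mu<-\operatorname{Tr}A_m$, then with any positive multiple of $\Gamma^\star$ the controller tracks every constant command.*
2. *If $\mu>-\operatorname{Tr}A_m$, then for $r=0$ and every $\Gamma>0$ there is a nonempty open set of initial conditions, almost all of which give unbounded solutions.*

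*Proof.* 1) For (20) we have $\Gamma_\theta=P+PLL^TP$, $\gamma=2$ and $\Gamma^\star JL=2Z$. Hence $\kappa^2=Z^TJL=1$. Also $\Gamma_\theta(I-LL^\#)=P-PLL^TP$, so $\epsilon\le\frac12$. Thus $\tau=1$ and $\mu^*=a=-\operatorname{Tr}A_m$, and Theorem 1 applies.

2) Delete $K$ as described after Lemma 1. Every point $(x,z,e,\Psi)=(0,0,0,\psi)$ is an equilibrium. We first show that for large $\|\psi\|$ its linearization has an eigenvalue with positive real part.

The $(x,z,e)$ block of the linearization has characteristic polynomial
$$\pi_\psi(s)=\pi_0(s)+S\det(sI-F)\,\psi^T\operatorname{adj}(sI-A_m)L.$$
Its roots add up to $\operatorname{Tr}A_m+\operatorname{Tr}F+\mu$. Suppose that $\|\psi_j\|\to\infty$ and that no $\pi_{\psi_j}$ has a root with positive real part. Passing to a subsequence, let $\psi_j/\|\psi_j\|\to\hat\psi$. Then $\pi_{\psi_j}/\|\psi_j\|$ tends to $S\det(sI-F)\hat\psi^T\operatorname{adj}(sI-A_m)L$, which is a nonzero polynomial by controllability. By Hurwitz's theorem, $n_p-1$ of the roots converge to the eigenvalues of $F$. The sum of the other roots tends to $\operatorname{Tr}A_m+\mu>0$, a contradiction.

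Now take $\zeta(0)<1$. Since $\mu>0$, (7) gives $\frac d{dt}R^2\ge\mu e^2-h^2/\mu$. By (8) there is a $c_1$, independent of the solution, with
$$R(t)^2-R(0)^2\ge\mu\int_0^te^2-c_1\big(R(t)+R(0)\big). \tag{21}$$
In particular $R(t)\ge R(0)-c_1$. If the solution is bounded, then (8) and (21) give $\zeta,e\in\mathcal L_2$. Hence $\zeta\to0$, $e\to0$ and $\dot\Psi=-\Gamma_\theta xe\in\mathcal L_1$. The solution therefore converges to an equilibrium at which $R\ge R(0)-c_1$.

On the open set where $\zeta(0)<1$ and $R(0)$ is sufficiently large, this equilibrium has an eigenvalue with positive real part. By Lemma 3 in the Appendix, the initial conditions of such solutions form a null set. ∎

**Remark 4.** The off-diagonal block of $\Gamma^\star$ matters only for $r\ne0$. The gain $\Gamma=\operatorname{diag}(P+PLL^TP,\gamma_k)$ reaches the same threshold for $r=0$. For other constant commands it has $\kappa^2=1+2(L^TPA_m^{-1}B)^2/\gamma_k$ and $\tau\le\kappa$, so $\mu^*\to-\operatorname{Tr}A_m$ as $\gamma_k\to\infty$. An orthogonal change of basis in $x_m$ makes this gain diagonal, as in [1].

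## IV. Extensions

Theorem 2 leaves open the case $\mu=-\operatorname{Tr}A_m$, and it concerns only constant commands. We first settle both points for the SISO design of [1]. We then treat sinusoidal commands without matching.

### A. Matched SISO Plants

Let $m=1$, and suppose that
$$B_p=B,\quad C_p=C,\quad A_p+B\Lambda\Theta^{*T}=A_m,\quad L=-(A_m+\ell I)B/M. \tag{22}$$
The last condition says that $(A_m+LC^T)B=-\ell B$. Under the observability assumption of [1], the pole-zero cancellation in [1, Lemma 1] forces $B$ to be such an eigenvector. The gain of [1, Lemma 2] is then (22) with $\ell=\rho(1+M^2)$. For Hurwitz $A_m$, Assumption 3 holds exactly when $\{A_m,B\}$ is controllable and $-\ell$ is not an eigenvalue of $A_m$.

**Theorem 3.** *Let $m=1$, and let Assumptions 1–3 and (22) hold.*

1. *If $\ell>\operatorname{Tr}A_p$, the controller with $\Gamma=\Gamma^\star$ tracks every constant command.*
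2. *If $\ell\le\operatorname{Tr}A_p$, then for every $\Gamma>0$ and every bounded continuous $r$, the initial conditions that give a bounded solution with $e\to0$ form a null set.*
3. *Some constant $\Theta$ makes the non-adaptive loop asymptotically stable if and only if $\ell>\operatorname{Tr}A_p$.*
4. *For any $\Gamma>0$, the controller tracks every bounded continuous command if and only if $\ell>\operatorname{Tr}A_p-\operatorname{Tr}A_m$.*

*Proof.* By (22), $(A_p+LC^T)B=-(\ell+\Lambda\Theta^{*T}B)B$. Comparing with (4), this eigenvalue is
$$\mu=\operatorname{Tr}A_p-\operatorname{Tr}A_m-\ell. \tag{23}$$
Statement 1 now follows from Theorem 2.

Let $\tilde x=x_p-x_m$, and let $\tilde\Phi$ have blocks $\tilde\Theta=\Theta-\Theta^*$ and $\tilde K=K-1/\Lambda$. Then
$$\dot{\tilde x}=(A_p+LC^T)\tilde x+B\Lambda\tilde\Phi^T\omega.$$
Write $\tilde x=Be/M+\chi$ with $\chi\in\ker C^T$. Since $B$ is an eigenvector of $A_p+LC^T$,
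$$\dot\chi=F\chi,\qquad \dot e=\mu e+H_2\chi+M\Lambda\tilde\Phi^T\omega, \tag{24}$$
with $F$ and $H_2$ as in (6).

2) Fix $\chi(0)$. The time-varying system for $(x_m,e,\Phi)$ has divergence $\operatorname{Tr}A_m+\mu=\operatorname{Tr}A_p-\ell\ge0$, so its flow does not decrease volume.

Let $X_j$ be the set of initial conditions whose solutions stay in the ball of radius $j$ and have $e\to0$. Given $\delta>0$, let $X_{j,i}\subset X_j$ consist of those with $|e(t)|\le\delta$ for all $t\ge i$. At time $i$ the image of $X_{j,i}$ lies in a slab of the ball of volume at most $c_j\delta$, where $c_j$ does not depend on $i$ or $\delta$. Hence $X_{j,i}$ has volume at most $c_j\delta$. These sets increase to $X_j$ and $\delta$ is arbitrary, so $X_j$ is null. Take the union over $j$ and apply Fubini's theorem in $\chi(0)$.

3) For constant $\Theta$, the $(x_m,e)$ system has characteristic polynomial
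$$(s-\mu)\det(sI-A_m)+M\Lambda\tilde\Theta^T\operatorname{adj}(sI-A_m)L. \tag{25}$$
It is monic of degree $n+1$, and its coefficient of $s^n$ is $\ell-\operatorname{Tr}A_p$. By controllability, the lower coefficients can be assigned freely. It can therefore be made Hurwitz exactly when $\ell>\operatorname{Tr}A_p$.

4) By (23), the stated condition is $\mu<0$. The function $V=e^2+\Lambda\tilde\Phi^T\Gamma^{-1}\tilde\Phi$ satisfies
$$\dot V=2\mu e^2+2eH_2\chi.$$
If $\mu<0$, then $\dot V\le\mu e^2+(H_2\chi)^2/|\mu|$. Since $\chi$ decays exponentially, $V$ is bounded and $e\in\mathcal L_2$. Then $x_m$, $x_p$ and $\dot e$ are bounded, and $e\to0$.

If $\mu\ge0$, take $\tilde x(0)=B$ and $r=\sum_{j=1}^{n+1}\sin jt$. Then $\chi=0$, so $V(t)\ge V(0)>0$. Suppose that the solution is bounded and $e\to0$. Then $\dot\Phi\to0$, and $\omega$ approaches the $2\pi$-periodic open-loop response $\omega^o$. Since $\ddot e$ is bounded, $\dot e\to0$, and (24) gives $\tilde\Phi^T\omega\to0$.

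Any limit point $\tilde\Phi_\infty$ of the sequence $\tilde\Phi(2\pi),\tilde\Phi(4\pi),\dots$ therefore satisfies $\tilde\Phi_\infty^T\omega^o\equiv0$. So the rational function $\tilde\Theta_\infty^T(sI-A_m)^{-1}B+\tilde K_\infty$, of degree at most $n$, vanishes at $n+1$ points. It is identically zero, and controllability gives $\tilde\Phi_\infty=0$. Thus $V\to0$ along a sequence of times, a contradiction. ∎

**Remark 5.** Suppose that $\operatorname{Tr}A_p<\ell<\operatorname{Tr}A_p-\operatorname{Tr}A_m$. By (25), the matching gain $\Theta=\Theta^*$ leaves a closed-loop pole at $\mu>0$. The adaptive controller therefore regulates plants for which its own target controller is unstable. Statement 4 also shows that Theorems 1 and 2 cannot be extended to all bounded commands.

### B. Sinusoidal Commands without Matching

When $\mu<0$, Lemma 2 alone gives boundedness, and more commands can be admitted. Let $r$ have any dimension, with $B$, $K$ and $\Gamma$ sized accordingly. Suppose that $r$ is a bounded solution of $\dot r=A_rr$, where $A_r$ has its eigenvalues on the imaginary axis. As in the command generator approach [10], the whole state of the generator enters the regressor.

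**Corollary 2.** *Under Assumptions 1–3, if $\mu<0$, then for any $m$ and any $\Gamma>0$ the controller tracks every such $r$.*

*Proof.* Since $A_m$ and $F$ are Hurwitz, the equations $\Pi A_r=A_m\Pi+B$ and $\Pi_1A_r=F\Pi_1+G_0C^T\Pi$ have solutions. Repeat the proof of Lemma 1 with $T=\begin{bmatrix}I&-\Pi\end{bmatrix}$, $y^o=C^T\Pi r$, $\eta^o=\Pi_1r$ and
$$M\Lambda K^{oT}=C^T\Pi A_r-\Delta C^T\Pi-H_2\Pi_1.$$
This gives (5), with $\omega-Jx$ bounded instead of constant. The proof of Lemma 2 is unchanged. By (7), $\frac d{dt}R^2\le\mu\|e\|^2+c\zeta^2$, so (8) gives
$$R(t)^2+|\mu|\int_0^t\|e\|^2\le c+cR(t).$$
Hence $R$ and $\zeta$ are bounded and $e\in\mathcal L_2$. Barbalat's Lemma gives $e\to0$. ∎

## V. Example

Consider a normalized short-period aircraft model whose states are the angle of attack and the pitch rate. Only the pitch rate is measured:
$$A_p=\begin{bmatrix}-1&1\\ \sigma_1&\sigma_2\end{bmatrix},\qquad A_m=\begin{bmatrix}-1&1\\-1&-2\end{bmatrix},\qquad B=B_p=C=C_p=\begin{bmatrix}0\\1\end{bmatrix}.$$
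The derivatives $\sigma_1,\sigma_2$ and the effectiveness $\Lambda>0$ are unknown. With $\ell=1$, equations (22), (9) and (20) give $a=3$ and
$$L=\begin{bmatrix}-1\\1\end{bmatrix},\quad P=\begin{bmatrix}7&5\\5&4\end{bmatrix},\quad \Gamma_\theta=\begin{bmatrix}11&7\\7&5\end{bmatrix},\quad T=\begin{bmatrix}1&0&-\frac13\\0&1&-\frac13\end{bmatrix}.$$

Here $\mu=\sigma_2+1$, so the error model is SPR only for $\sigma_2<-1$. By Theorem 3, the controller with gain $\Gamma^\star$ tracks every set-point if and only if $\sigma_2<2$, whatever the values of $\sigma_1$ and $\Lambda$. At $\sigma_2=1$ it succeeds from every initial condition, although the matching gain leaves a pole at $s=2$.

By Theorem 2, the same controller tracks set-points for every minimum phase plant of relative degree one and positive high-frequency gain, of any order, whose poles sum to less than 2 plus the sum of its zeros.

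## VI. Conclusions

For constant commands, and under Assumptions 1–3, the controller of [1] needs neither a matching condition nor an SPR error model. In the SISO case its stability threshold, with the best adaptation gain, is $\mu=-\operatorname{Tr}A_m$. For the matched design (22), it succeeds exactly when some fixed gain does. The MIMO margin (10) is only shown to be sufficient, and robustness to noise and disturbances has not been addressed.

## Appendix: Standard Results

*Barbalat's Lemma* is used in two forms. If $f\in\mathcal L_2$ and $\dot f$ is bounded, then $f\to0$. If $f$ converges and $\ddot f$ is bounded, then $\dot f\to0$.

*Liouville's formula* implies that the flow of a vector field with constant divergence $d_0$ multiplies volume by $\exp(d_0t)$ over a time $t$.

The following argument is also used to show that gradient descent avoids saddle points [14].

**Lemma 3.** *For a smooth autonomous vector field on Euclidean space, consider the equilibria whose linearization has an eigenvalue with positive real part. The initial conditions whose solutions converge to one of them form a Lebesgue null set.*

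*Proof.* Apply the center-stable manifold theorem [15, Theorem III.7] to the time-one map. Each such equilibrium has a neighborhood, and a $C^1$ disc of positive codimension that contains every point whose forward orbit stays in that neighborhood. Countably many of these neighborhoods cover all the equilibria in question. A solution that converges to one of them lies, at some integer time, in one of the countably many discs. The preimage of a disc under a flow map is null, because flow maps are diffeomorphisms between open sets. ∎
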